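# Run length and delay of adaptive kernel changepoint detection with fixed control limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OKAFF detector of Jiang and Bodenham (2026) monitors a weighted kernel mean whose forgetting factor is learned by gradient descent. We determine the logarithm of its average run length (ARL), up to constant factors, as the learning rate $\eta$ tends to zero. We assume bounded finite-dimensional features, a fixed lower bound on the forgetting factor, a maximal memory $n$ polynomial in $1/\eta$, and constant control limits that are polynomially wider than the null fluctuations. The change is between two fixed equivalent laws with finite $\chi^2$ divergence, and it moves the statistic nondegenerately beyond the limits. If $n\ge\eta^{-3/5}$, then $\log\mathrm{ARL}$ grows only as the $4/5$ power of the control limit. The worst-case expected delay is then at least of order $(\log\mathrm{ARL})^{5/3}$, and this order is attained, whereas the optimal order is $\log\mathrm{ARL}$. For limits of fixed width, the optimal order is reached exactly when $\eta n^3$ is bounded.

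*Keywords:* Adaptive forgetting factor, average run length, large deviations, lower bounds, online changepoint detection

## 1 Introduction

Since Page (1954), control charts have been judged by their detection delay at a given average run length. For a fixed change, the smallest possible delay has order $\log\mathrm{ARL}$ (Lorden, 1971; Lai, 1998). The exponentially weighted moving average (EWMA) chart of Roberts (1959) attains this order in the Brownian model, though with a worse constant (Srivastava and Wu, 1993).

Theory is available for several detectors whose weights are chosen in advance. Han et al. (2007) analyse banks of CUSUM and EWMA charts. Keriven et al. (2020) study the difference of two kernel EWMA statistics. Kalinke and Gavioli-Akilagun (2025) prove run length and delay guarantees for random Fourier features on a dyadic grid of windows.

Less is known when the weights are learned. Gradient adaptation of a gain appears in Benveniste et al. (1990), and Kushner and Yang (1995) analyse its averaged dynamics. Anagnostopoulos et al. (2012) apply it to classification, and Bodenham and Adams (2017) to changepoint detection. Jiang and Bodenham (2026) extend it to kernel mean embeddings in their method OKAFF. Their theorems require deterministic forgetting factors with $t(1-\lambda_t)\to0$. For the learned factors, they leave the relation between the control limit and the ARL to simulation.

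We find the order of this relation for the learned recursion itself, with constant control limits and under the assumptions of Section 2.3. We are not aware of an earlier sharp order of $\log\mathrm{ARL}$ for any chart with gradient-tuned forgetting. The result limits what the adaptation can achieve. With limits of fixed width, permitting a memory longer than $\eta^{-1/3}$ leaves the order of the delay unchanged but makes false alarms more frequent. The exponent relating the delay to $\log\mathrm{ARL}$ then rises from $1$ to $5/3$.

Section 2 describes the detector and the assumptions. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material, Section 5.

## 2 Preliminaries

### 2.1 Changepoint detection

Let $X_1,X_2,\ldots$ be independent. Under $\mathbb P_\infty$ they all have law $p$. Under $\mathbb P_k$ the first $k$ have law $p$ and the rest have law $q$. For a stopping time $T$ with burn-in period $B$, put
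$$
\mathrm{ARL}=\mathbb E_\infty T,\qquad \mathrm{EDD}=\sup_{k\ge B}\mathbb E_k[T-k\mid T>k].
$$

### 2.2 The OKAFF detector

Let $\psi$ be a fixed feature map into a finite-dimensional Euclidean space, with $\|\psi\|\le1$. Random Fourier features are an example, once their frequencies have been drawn. Write $Y_t=\psi(X_t)$, let $\mu_p$ and $\mu_q$ be its means under $p$ and $q$, and put $v=\mu_q-\mu_p$. Define
$$
W_t=\sum_{i=1}^t\prod_{s=i}^{t-1}\lambda_s,\qquad
\bar Y_t=\frac1{W_t}\sum_{i=1}^t\Big(\prod_{s=i}^{t-1}\lambda_s\Big)Y_i,\qquad S_t=\|\bar Y_t\|^2 .
$$
Let $\nabla=\sum_s\partial/\partial\lambda_s$, and let $\Pi_{[\ell_1,\ell_2]}$ denote clipping to $[\ell_1,\ell_2]\subset(0,1)$. Starting from $\lambda_0=\lambda_1=\ell_2$, the update is
$$
\lambda_t=\Pi_{[\ell_1,\ell_2]}(\lambda_{t-1}-\eta d_t),\qquad d_t=2\langle\nabla\bar Y_{t-1},\bar Y_{t-1}-Y_t\rangle .
$$
We call $W_t$ the *memory*. It never exceeds $n=1/(1-\ell_2)$. The alarm time is
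$$
T=\inf\{t>B:|S_t-u|>\varepsilon\},
$$
where the centre satisfies $|u-\|\mu_p\|^2|\le1/n$. This is Algorithm 1 of Jiang and Bodenham (2026), with $\varepsilon=L\sigma$ in their notation. Their centre meets our condition when it is computed for the kernel $\langle\psi(x),\psi(y)\rangle$.

### 2.3 Assumptions

**(A1)** The laws $p$ and $q$ are mutually absolutely continuous, and $\chi^2(q\|p)<\infty$. Moreover, $\langle\mu_p,v\rangle\ne0$ and $\Delta:=\big|\|\mu_q\|^2-\|\mu_p\|^2\big|>0$.

**(A2)** For fixed $\ell_1\in(0,1)$, $\varepsilon_0\in(0,\Delta)$, $r\ge1$ and $\alpha>0$,
$$
n\le\eta^{-r},\qquad \eta^{-1/2}\le B\le\eta^{-r},\qquad \eta^{-\alpha}\big(n^{-1/2}+\eta^{1/4}\big)\le\varepsilon\le\varepsilon_0 .
$$

By Lemma 1 below, $n^{-1/2}+\eta^{1/4}$ bounds the usual null fluctuations of $S_t$ up to logarithms. The acceptance band therefore contains these fluctuations and excludes the post-change level.

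All statements hold for sufficiently small $\eta$. The constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p,q,\psi,\ell_1,\varepsilon_0,r,\alpha$.

## 3 Main results

The first theorem relates the run length to the control limit, the learning rate and the maximal memory.

**Theorem 1.** *Under (A1) and (A2),*
$$
\log\mathrm{ARL}\asymp h,\qquad h:=\min\Big\{n\varepsilon^2,\ \frac{\varepsilon}{\sqrt{\eta n}}+\frac{\varepsilon^{4/5}}{\eta^{1/5}}\Big\}.
$$

The term $n\varepsilon^2$ is what a Gaussian approximation with constant forgetting factor $\lambda_0$ would suggest. The other two terms come from the adaptation. When $n\ge\eta^{-3/5}$, the last term determines the order, and $\log\mathrm{ARL}$ is sublinear in the control limit.

**Theorem 2.** *Under (A1) and (A2),*
$$
c\,\varepsilon\min\{n,\eta^{-1/3}\}\le\mathrm{EDD}\le C\min\{n,\eta^{-1/3}\}.
$$

Together, these give the trade-off between delay and false alarms.

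**Theorem 3.** *Assume (A1) and (A2).*

*(a) If $\varepsilon=\varepsilon_0$, then*
$$
\frac{\mathrm{EDD}}{\log\mathrm{ARL}}\asymp\min\big\{(1+\eta n^3)^{1/6},\ \eta^{-2/15}\big\}.
$$

*(b) Let $n=\eta^{-\beta}$. Every $\varepsilon$ allowed by (A2) gives $\mathrm{EDD}\ge c(\log\mathrm{ARL})^{\nu}$, with $\nu$ as in the table. This order is attained at $\varepsilon=\varepsilon_0$, where the two metrics have the orders shown.*

| Range of $\beta$ | $\log\mathrm{ARL}$ | $\mathrm{EDD}$ | $\nu$ |
|---|---|---|---|
| $0<\beta\le1/3$ | $\eta^{-\beta}$ | $\eta^{-\beta}$ | $1$ |
| $1/3\le\beta\le3/5$ | $\eta^{-(1-\beta)/2}$ | $\eta^{-1/3}$ | $2/(3-3\beta)$ |
| $\beta\ge3/5$ | $\eta^{-1/5}$ | $\eta^{-1/3}$ | $5/3$ |

Part (a) gives a design rule for limits of fixed width: the delay has optimal order if and only if $\eta=O((1-\ell_2)^3)$. The rule leaves little room for adaptation. One step changes $\lambda_t$ by $O(\eta n)$. During the $O(n)$ steps needed for detection, $\lambda_t$ can then move by only $O(1-\ell_2)$.

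**Example 1 (Gaussian distribution).** Let $p=N(0,I)$ and $q=N(0,\varsigma I)$ with $0<\varsigma<1$, and use random Fourier features with nonzero frequencies $\omega_j$. The sine features have mean zero. Up to normalization, the mean of each cosine feature increases from $e^{-\|\omega_j\|^2/2}$ to $e^{-\varsigma\|\omega_j\|^2/2}$. Since $dq/dp$ is positive and bounded, (A1) holds.

Jiang and Bodenham (2026) report particularly good results for such changes, using $\eta=1-\lambda_0=10^{-3}$. Keeping $\eta=1-\ell_2$ as $\eta\to0$ corresponds to $\beta=1$ and $\nu=5/3$.

### 3.1 Behaviour of the detection statistic before a false alarm

We describe informally the false alarm constructed in the proof. It has three phases, each of probability at least $e^{-Ch}$.

1. The partial sums of the centred features stay unusually small. The gradient raises $\lambda_t$, and the memory grows to order $N=\min\{n,\sqrt{h/\eta}\}$.
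2. A weak trend appears, and the memory starts to fall. The gradient scales with $\nabla W_t/W_t$, which is roughly the mean age of the retained data. This age stays of order $N$ while $W_t$ shrinks, so the fall accelerates. The memory drops to order $\min\{N,1/(\eta hN)\}$.
3. The weighted mean moves by order $\varepsilon$. With the shortened memory, this has probability at least $e^{-C\varepsilon^2W_t}$.

Balancing the three exponents gives $\varepsilon^2\asymp h/N+\eta h^2N$, which is Theorem 1. Lemma 1 shows that no other route improves the exponent by more than a constant factor.

## 4 Conclusion

Under (A1) and (A2), the delay of OKAFF with $n\ge\eta^{-3/5}$ cannot be improved beyond order $(\log\mathrm{ARL})^{5/3}$ by recalibrating its constant control limits. Restricting the memory to $O(\eta^{-1/3})$, with limits of fixed width, restores the optimal order.

The results are asymptotic and make no numerical prediction at the run lengths simulated by Jiang and Bodenham (2026). They do not cover time-varying limits, infinite-dimensional features, or a lower bound $\ell_1$ that tends to one. The leading constants also remain open.

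## References

Anagnostopoulos, C., Tasoulis, D. K., Adams, N. M., Pavlidis, N. G. and Hand, D. J. (2012). Online linear and quadratic discriminant analysis with adaptive forgetting for streaming classification. *Stat. Anal. Data Min.* 5, 139–166.

Anderson, B. D. O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21, 247–258.

Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bodenham, D. A. and Adams, N. M. (2017). Continuous monitoring for changepoints in data streams using adaptive estimation. *Stat. Comput.* 27, 1257–1270.

Han, D., Tsung, F., Hu, X. and Wang, K. (2007). CUSUM and EWMA multi-charts for detecting a range of mean shifts. *Statist. Sinica* 17, 1139–1164.

Jiang, Q. and Bodenham, D. A. (2026). Adaptive online kernel changepoint detection. arXiv:2609.22545.

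Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.

Keriven, N., Garreau, D. and Poli, I. (2020). NEWMA: a new method for scalable model-free online change-point detection. *IEEE Trans. Signal Process.* 68, 3515–3528.

Kushner, H. J. and Yang, J. (1995). Analysis of adaptive step-size SA algorithms for parameter tracking. *IEEE Trans. Automat. Control* 40, 1403–1410.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* 19, 726–736.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Roberts, S. W. (1959). Control chart tests based on geometric moving averages. *Technometrics* 1, 239–250.

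Srivastava, M. S. and Wu, Y. (1993). Comparison of EWMA, CUSUM and Shiryayev–Roberts procedures for detecting a shift in the mean. *Ann. Statist.* 21, 645–670.

## 5 Supplementary Material

Put $U=\eta^{-1/2}$, $\Lambda=\log(1/\eta)$ and $H=\eta^{-3r}$. The symbol $\tilde O$ hides powers of $\Lambda$. "With high probability" means with probability at least $1-e^{-c\Lambda^2}$. Durations are rounded to integers, which is harmless because they all tend to infinity. We let the recursion continue after an alarm, and write $\mathcal F_t=\sigma(X_1,\ldots,X_t)$.

### 5.1 Recursions

Define
$$
x_t=1-\lambda_t,\quad w_t=1/W_t,\quad \xi_t=Y_t-\mu_p,\quad y_t=\bar Y_t-\mu_p,\quad M_t=W_ty_t,
$$
$$
a_t=w_t\nabla W_t,\quad z_t=w_t\nabla M_t,\quad b_t=w_ta_t,\quad G_t=-\nabla\bar Y_t=b_tM_t-z_t .
$$
Then $W_t=\lambda_{t-1}W_{t-1}+1$, $M_t=\lambda_{t-1}M_{t-1}+\xi_t$ and $y_t=(1-w_t)y_{t-1}+w_t\xi_t$. Differentiating these gives
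$$
\begin{aligned}
a_t&=(1-w_t)a_{t-1}+w_tW_{t-1}=(1-w_t)(a_{t-1}+1/\lambda_{t-1}),\\
z_t&=(1-w_t)z_{t-1}+w_tM_{t-1},
\end{aligned}\tag{1}
$$
$$
G_t=(1-w_t)G_{t-1}+b_t(\xi_t-y_{t-1}),\qquad d_t=2\langle G_{t-1},\xi_t-y_{t-1}\rangle.\tag{2}
$$
The variables $W_t,a_t,b_t,z_t$ are $\mathcal F_{t-1}$-measurable. By induction,
$$
\tfrac12(W_t-1)\le a_t\le n,\quad \|z_t\|\le2a_t,\quad |d_t|\le16a_{t-1},\quad w_t\le\max\{w_{t-1},x_{t-1}\}.\tag{3}
$$
In particular, $b_t\ge1/4$ when $W_t\ge2$. From (1) we have $b_t\le a_{t-1}-a_t+1/\ell_1$. Since also $W_{t+j}\le W_t+j$,
$$
\sum_{t<s\le t+j}b_s\le a_t+\frac j{\ell_1},\qquad \prod_{t<s\le t+j}(1-w_s)\le\frac{W_t}{W_t+j}.\tag{4}
$$
The value $x_t$ is $x_{t-1}+\eta d_t$ clipped to $[1/n,1-\ell_1]$. Hence
$$
x_t\le x_s+\eta\sum_{s<i\le t}d_i\quad\text{if }x_i>1/n\text{ on }(s,t],\tag{5}
$$
and the reverse inequality holds if $x_i<1-\ell_1$ on $(s,t]$.

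Since $p$ and $q$ are equivalent, the covariance matrices of $\psi(X)$ under them have the same nonzero range $E$. The vectors $\xi_t,y_t,M_t,z_t,G_t$ lie in $E$.

For $g\ge1$, put
$$
N(g)=\min\{n,U\sqrt g\},\qquad \bar x(g)=1/N(g)+\eta gN(g)\ge2\sqrt{\eta g}.
$$
Then $g\bar x(g)\asymp\max\{g/n,\min(\eta ng^2,\eta^{1/2}g^{5/2})\}$. Inverting the right side shows that
$$
h\bar x(h)\asymp\varepsilon^2,\qquad \bar x(g)\le C\varepsilon^2/h\quad(1\le g\le h).\tag{6}
$$
By (A2) and (6), $\eta^{-4\alpha/5}\le h\le C\eta^{-1/3}$ and $1/n\le\varepsilon^2/h$.

### 5.2 Bounds on the state

Call the state at time $t$ *$g$-regular* if
$$
\|M_t\|^2\le C_0gW_t,\quad \|z_t\|^2\le C_0ga_t,\quad W_t,a_t\le C_0N(g),\quad x_t,w_t\le C_0\bar x(g).
$$

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $\Lambda^2\le g\le U$, and suppose that the observations after time $t_0$ have law $p$. Given $\mathcal F_{t_0}$, with probability at least $1-e^{-g}$, all states with $H\le t-t_0\le e^g$ are $g$-regular. If $t_0=0$, this holds for $U\le t\le e^g$. The same is true with $q$ and $\mu_q$ in place of $p$ and $\mu_p$.*

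*Proof.* Write $N=N(g)$ and $\bar x=\bar x(g)$, and work on a horizon of length $2e^g$. We discard $O(\Lambda e^{2g})$ events, each of probability at most $e^{-5g}$. Several bounds below hold only after a transient. The transients total less than $H$. If $t_0=0$, only the last one, of length $U$, is needed.

Hoeffding's lemma gives $\mathbb E e^{\langle V,\xi\rangle}\le e^{\|V\|^2/2}$, and we also have $\mathbb Ee^{-\|\xi\|^2}<1$. By exponential Markov inequalities, applied with dyadic $\gamma$, we may therefore assume that
$$
\Big|\sum_{s\in I}\langle V_s,\xi_s\rangle\Big|\le\gamma\sum_{s\in I}\|V_s\|^2+\frac{Cg}\gamma,\qquad \sum_{s\in I}\|\xi_s\|^2\ge c|I|-Cg.\tag{7}
$$
Here $I$ is any interval, $\gamma\in[n^{-2},1]$, and $V_s$ is any of the predictable sequences $G_{s-1}$, $\lambda_{s-1}M_{s-1}$ and $z_s$.

**Step 1: the weighted sums.** Let $R_t=\|M_t\|^2/W_t$. Since $\|\lambda_{t-1}M_{t-1}\|^2\le(W_t-1)R_{t-1}$,
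$$
R_t\le(1-w_t)R_{t-1}+2w_t\langle\lambda_{t-1}M_{t-1},\xi_t\rangle+4w_t .
$$
Hoeffding's lemma and convexity give
$$
\mathbb E[e^{R_t/4}\mid\mathcal F_{t-1}]\le e^{(1-w_t/2)R_{t-1}/4+w_t}\le\Big(1-\frac1{2n}\Big)e^{R_{t-1}/4}+4.\tag{8}
$$
As $R_{t_0}\le4n$, we have $\mathbb Ee^{R_t/4}\le9n$ after $2n^2$ steps. We may thus assume $R_t\le Cg$. By (1) and convexity,
$$
\|z_t\|^2-Cga_t\le(1-w_t)\big(\|z_{t-1}\|^2-Cga_{t-1}\big).
$$
The bound on $z_t$ follows after $Cn\Lambda$ more steps.

**Step 2: the memory.** Put $m=U/\sqrt g$ and $N_1=Kgm$, with $K$ a large constant. We rule out intervals of length $N_1$ on which
$$
W_s\ge N_1\text{ throughout},\qquad \sum x_s<1-\ell_1.\tag{9}
$$
Cut a given interval into $Kg$ blocks of length $m$, and index one block by $0,\ldots,m-1$. Put $\bar b=\max\{b_0,1/4\}$. If (9) holds, then $W$ and $a$ change by bounded factors within the block. Consequently
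$$
w_s\le1/N_1,\qquad c\bar b\le b_s\le C\bar b,\qquad \|y_s\|^2\le C/(Km),\tag{10}
$$
and $x_j\ge\eta Z_j^+$, where $Z_j=\sum_{s=1}^jd_s$.

To avoid conditioning on (9), replace the predictable coefficients $w_s,b_s,y_{s-1}$ in (2) by the nearest values satisfying (10). This changes nothing when (9) holds. In the rest of this step, $G$ and $Z$ denote the modified processes, and expectations are conditional on the start of the block.

With $P_s=\prod_{i=1}^s(1-w_i)\in[1/2,1]$,
$$
G_s/P_s=G_0+\sum_{i\le s}b_i\xi_i/P_i-\sum_{i\le s}b_iy_{i-1}/P_i .
$$
Let $\Gamma^2=\|G_0\|^2+\bar b^2m$. The last sum has norm at most $C\Gamma/\sqrt K$. Burkholder's inequality gives $\mathbb E\|G_s\|^4\le C\Gamma^4$. For large $K$, orthogonality of martingale increments gives $\mathbb E\|G_s\|^2\ge c\Gamma^2$ when $s\ge m/4$.

The martingale $Z'_j=2\sum_{s\le j}\langle G_{s-1},\xi_s\rangle$ therefore has fourth moment at most $Cm^2\Gamma^4$. For $j\ge m/2$ its variance is at least $cm\Gamma^2$, because $G_s\in E$. It has mean zero, so Hölder's inequality yields $\mathbb E(Z'_j)^+\ge c\sqrt m\,\Gamma$. Moreover, $\mathbb E(Z_j-Z'_j)^2\le Cm\Gamma^2/K$.

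Thus $\sum_jZ_j^+$ has mean at least $cm^{3/2}\Gamma$ and second moment at most $Cm^3\Gamma^2$. By the Paley–Zygmund inequality, it exceeds $cm^2$ with probability at least $c$. These constants do not depend on $K$.

By comparison with a binomial variable, at least $cKg$ blocks have this property, except with probability $e^{-5g}$. Under (9) we would then have $\sum x_s\ge c\eta Kgm^2=cK>1$, a contradiction. Hence
$$
W_{t+N_1}\le\max\{2N_1,\ e^{-(1-\ell_1)}W_t+N_1\}.
$$
After $CN_1\Lambda$ steps, $W_t\le C\min\{n,N_1\}\le CN$. By (1), $a_t\le CN$ after $Cn\Lambda$ more steps.

**Step 3: movement of the forgetting factor.** Steps 1 and 2 give
$$
\|G_s\|\|y_s\|\le Cg(b_s+1),\qquad \|G_s\|^2\le CgN(b_s+1).
$$
By (4), $\sum(b_s+1)\le CN$ on any interval of length at most $N$. Taking $\gamma=1/N$ in (7) gives $|\sum d_s|\le CgN$ on every such interval. By (5) and its reverse, $x$ oscillates by at most $C\eta gN\le C\bar x$ during $N$ steps.

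**Step 4: the restoring drift.** Fix a small $\kappa\in(0,\ell_1)$ and then a large $K'$. Suppose $x:=x_t\ge K'\bar x$. Let $t'$ be the first later time with $|x_{t'}-x|>\kappa x$. By Step 3, $|x_s-x|\le\kappa x/2$ for $t\le s\le t+N$.

Both $W$ and $\nabla W$ increase with each forgetting factor. If all factors from time $t$ onwards equal $\lambda=1-x'$, then
$$
\begin{aligned}
W_{t+j}&=1/x'+\lambda^j(W_t-1/x'),\\
\nabla W_{t+j}&=1/x'^2+\lambda^j(\nabla W_t-1/x'^2)+j\lambda^{j-1}(W_t-1/x').
\end{aligned}
$$
Compare with $x'=(1\pm\kappa)x$, using $W_t\le CN$, $\nabla W_t\le CN^2$ and $Nx\ge K'$. For $t+N\le s\le t'$ this gives
$$
w_s=(1+O(\kappa))x,\qquad b_s=1+O(\kappa),\qquad \|M_s\|^2+\|z_s\|^2\le Cg/x .
$$

Let $I=(t+N,t'']$ with $t''\le t'$, and put
$$
A_1=x\sum_I\|M_{s-1}\|^2,\quad A_2=x\sum_I\langle M_{s-1},z_{s-1}\rangle,\quad A_3=x\sum_I\|z_{s-1}\|^2 .
$$
The recursions imply
$$
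\begin{aligned}
\|z_s\|^2-\|z_{s-1}\|^2&\le w_s\big(\|M_{s-1}\|^2-\|z_{s-1}\|^2\big),\\
\|M_s\|^2-\|M_{s-1}\|^2&\ge-2x_{s-1}\|M_{s-1}\|^2+2\langle\lambda_{s-1}M_{s-1},\xi_s\rangle+\|\xi_s\|^2,\\
\langle M_s,z_s\rangle&=\lambda_{s-1}w_s\|M_{s-1}\|^2+\lambda_{s-1}(1-w_s)\langle M_{s-1},z_{s-1}\rangle+\langle z_s,\xi_s\rangle .
\end{aligned}
$$
Sum each over $I$ and apply (7) with $\gamma=\kappa x$. We obtain, in turn,
$$
A_3\le2A_1+\frac{Cg}x,\qquad A_1\ge c|I|-\frac{Cg}{\kappa x},\qquad (2-x)A_2\le(1-x+C\kappa)A_1+\frac{Cg}{\kappa x}.
$$
Now $\langle G,y\rangle=w(b\|M\|^2-\langle M,z\rangle)$ and $(1-x)/(2-x)\le1/2$. One more use of (7) gives
$$
\frac12\sum_Id_s\le-A_1+A_2+C\kappa A_1+\frac{Cg}{\kappa x}\le-c|I|+\frac{Cg}{\kappa x}.
$$

We have $\eta g/x\le x/K'^2$ and $(1-\kappa)x>1/n$. By (5), the exit at $t'$ is therefore downwards, and $t'-t\le N+C/\eta$. After $O(\Lambda)$ such exits, $x_s<K'\bar x$. A later crossing of $K'\bar x$ overshoots by at most $C\bar x$, by Step 3, and the argument applies again. Thus $x_s\le C\bar x$ from then on.

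Finally, $U\bar x\ge1$, so the recursion for $W$ gives $W_s\ge c/\bar x$ after $U$ more steps. ∎

Call a $\Lambda^2$-regular state *typical*. Such a state satisfies
$$
W,\ a,\ \|M\|^2,\ \|z\|^2=\tilde O(\min\{n,U\}),\qquad x,w\le C(1/n+\Lambda^3/U),\qquad b=\tilde O(1).\tag{11}
$$
By (6), it also has $\|y\|=o(\varepsilon)$, so it raises no alarm.

### 5.3 Lengthening the memory

From now on, $N=N(h)$. The next proof confines a random walk block by block, as in small-deviation theory (Mogul'skii, 1974).

**Lemma 2.** *Start from a typical state, with observations of law $p$. With probability at least $e^{-Ch}$, after a fixed number of steps that is $O(U\sqrt h)$,*
$$
W\asymp a\asymp N,\qquad \|M\|^2+\|z\|^2=\tilde O(\min\{n,U\}),\qquad x=o(1).\tag{12}
$$

*Proof.* If $n\le U/\Lambda^3$, then (11) already implies (12). Otherwise $x,w=\tilde O(1/U)$ at the start, which we call time $0$. For a small constant $\kappa$, set
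$$
N_0=U\sqrt h,\qquad m=\kappa U/\sqrt h,\qquad \rho^2=m\,\mathbb E\|\xi\|^2/200 .
$$
Divide the next $N_0$ steps into $h/\kappa$ blocks of length $m$. In a block, let $\Sigma_j$ be the sum of its first $j$ vectors $\xi$. A star marks a value at the start of the block. Let $\pi$ be the projection onto the ball of radius $\rho$. In every block we require
$$
\max_j\|\Sigma_j\|\le2\rho,\qquad \|\Sigma_m+\pi(M_*)\|\le\rho/4,\qquad \sum\|\xi_s\|^2\ge100\rho^2.\tag{13}
$$
By Donsker's theorem in $E$, the first two conditions have conditional probability bounded below. The bound is uniform in $M_*$, because $\pi(M_*)/\sqrt m$ lies in a fixed compact set. The third condition has probability tending to one. All blocks therefore satisfy (13) with probability at least $e^{-Ch}$.

The rest of the proof is deterministic. We work up to the first time at which $x>h^{1/3}/U$, and show that there is no such time. Until then, (3) gives $w\le h^{1/3}/U$, so $m(x+w)=o(1)$. By (1), the total variation of $b$ within a block is $o(b_*)$.

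**Step 1: the vectors $M$ and $z$.** Within a block, summation by parts gives $M_j=c_jM_*+\Sigma_j+o(\rho)$ with $1-o(1)\le c_j\le1$. Thus $\|M_m\|\le(\|M_*\|-\rho)^++\rho/2$. It follows that $\|M_t\|\le3\rho$ from some time $t_1=\tilde O(Uh^{-1/4})$ onwards. Before $t_1$, we have $\|M\|,\|z\|=\tilde O(\sqrt U)$.

Put $\zeta_t=(\|z_t\|-3\rho)^+$. After $t_1$, (1) gives $\zeta_t\le(1-w_t)\zeta_{t-1}$. By (4) and telescoping,
$$
\zeta_t=\tilde O\big(U^{3/2}/(U+t)\big),\qquad \sum_tw_t\zeta_t^2\le\tilde O(t_1h^{1/3})+\zeta_{t_1}^2=\tilde O(Uh^{1/12}).\tag{14}
$$

**Step 2: the gradient in a block.** Write $G_j=b_j\Sigma_j+F_j$, where $F_j=b_j(M_j-\Sigma_j)-z_j$. The total variation of $F$ is $o(b_*\rho+b_*\|M_*\|+\|z_*\|)$. Summation by parts gives
$$
\begin{aligned}
2\sum_{s\le j}\langle G_{s-1},\xi_s\rangle={}&b_*\Big(\|\Sigma_j\|^2-\sum_{s\le j}\|\xi_s\|^2\Big)+2\langle b_*M_*-z_*,\Sigma_j\rangle\\
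&+o\big(b_*\rho^2+b_*\rho\|M_*\|+\rho\|z_*\|\big).
\end{aligned}
$$
By (13), $\langle M_*,\Sigma_m\rangle\le\rho^2-\frac34\rho\|M_*\|$. The remaining part of the gradient satisfies
$$
-2\langle G,y\rangle=-2a\|y\|^2+2\langle z,y\rangle\le\frac{\|z\|^2}{2a}\le36w\rho^2+4w\zeta^2 .
$$
Let $\mathcal E=C\rho\zeta_*+4\sum w\zeta^2$, where the sum is over the block. Using $b_*\ge1/4$, we obtain
$$
\sum_{\text{block}}d_s\le-b_*\rho^2+\mathcal E,\qquad \sum_{s\in I}d_s\le Cb_*\rho(\rho+\|M_*\|)+\mathcal E,\tag{15}
$$
for every subinterval $I$ of the block.

By (14), the terms $\mathcal E$ total $\tilde O(Uh^{1/4})$ over all blocks. Since $a\le CN_0$, we have $\eta b\rho^2\le C\kappa w$, with $C$ independent of $\kappa$. Before $t_1$ we have $a=\tilde O(U)$, so $\eta b\rho\|M\|=\tilde O(h^{-1/4})w$. Now (5) and (15) give
$$
x_t\le\tilde O(h^{1/4}/U)+C\kappa h^{1/3}/U<h^{1/3}/U
$$
for small $\kappa$. The estimates therefore hold throughout.

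**Step 3: growth of $W$.** After $t_2=Uh^{1/3}$, (14) gives $\zeta=o(\rho)$ and $\mathcal E=o(\rho^2)$. A whole block then contributes at most $-b_*\rho^2/2$ to $\sum d_s$, and part of a block at most $Cb_*\rho^2$. Since $b$ changes by a factor $1+o(1)$ per block, boundedly many whole blocks cancel an initial partial block. Hence
$$
\sum_{s<i\le t}d_i\le Cb_t\rho^2-c(t-s)\qquad(t_2\le s\le t).
$$
By (5),
$$
x_t\le\max\{x_{t_2}-c\eta(t-t_2),\,1/n\}+C\kappa w_t .
$$
For $t\ge N_0/2$, the first entry of the maximum is negative. Then $x_t\le1/n+w_t/2$, which means $W_{t+1}\ge(1-1/n)W_t+1/2$. At time $N_0$ we thus have $W\ge cN$. Also $W,a\le CN$ and $\|M\|,\|z\|\le4\rho$. With (3), this proves (12). ∎

### 5.4 Collapse of the memory

A quiet period followed by a sudden excursion resembles bursting in adaptive control (Anderson, 1985). The next lemma describes the excursion for OKAFF.

Let $p_\theta=(1-\theta)p+\theta q$. Start at a time called $0$, with $W_0\ge2$ and $x_0=o(1)$. For $\theta_0>0$ and $\gamma\in\{0,1/2\}$, define
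$$
V_j=2^{-j}W_0,\qquad \theta_j=2^{\gamma j}\theta_0,\qquad s_j=K\Big(\frac{V_j}{\eta a_0\theta_j^2}\Big)^{1/3},\qquad J=\min\{j:s_j>\kappa V_j\}.
$$
Run stages $j=0,\ldots,J-1$ in order. Stage $j$ draws observations from $p_{\theta_j}$ until $W\le V_{j+1}$, and may be empty.

**Lemma 3.** *Let $K$ be a large constant and $\kappa$ any sufficiently small constant. Suppose that $J\ge1$ and that, for a fixed $\alpha'>0$ and all $j<J$,*
$$
\theta_j\le1,\qquad \theta_j^2s_j\ge\eta^{-2\alpha'},\qquad \|M_0\|+\|z_0\|\le\eta^{\alpha'}\theta_0s_0.\tag{16}
$$
*With high probability, each stage $j$ takes at most $s_j$ steps, and the final state has $\|y\|\le C\theta_{J-1}$.*

*Proof.* Abandon the scheme if stage $j$ has not ended after $s_j$ steps. There are $O(\Lambda)$ stages, and $W\asymp V_j$ during stage $j$. The ratios $s_j/V_j$ increase geometrically, so $\sum w_t\le C\kappa$. Hence $P_t=\prod_{s=1}^t(1-w_s)\ge1/2$. By (1), $a_0/2\le a_t\le2a_0$. During stage $j$ we therefore have $b_t\asymp\bar b_j:=a_0/V_j$.

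In stage $j$, write $\xi_t=\theta_jv+\xi'_t$, where the $\xi'_t$ are martingale differences of norm at most $2$. Decompose $y=y^\circ v+y'$ and $G=G^\circ v+G'$. The scalars $y^\circ$ and $G^\circ$ start from zero and follow
$$
y^\circ_t=(1-w_t)y^\circ_{t-1}+w_t\theta_j,\qquad G^\circ_t=(1-w_t)G^\circ_{t-1}+b_t(\theta_j-y^\circ_{t-1}).
$$
Then $0\le y^\circ\le\theta_j/2$. After $i$ steps of stage $j$,
$$
c\bar b_j\theta_ji\le G^\circ\le C\bar b_j\theta_js_j .
$$

The remainders satisfy
$$
y'_t/P_t=y_0+\sum_{s\le t}w_s\xi'_s/P_s,\qquad G'_t/P_t=G_0+\sum_{s\le t}b_s(\xi'_s-y'_{s-1})/P_s .
$$
Up to the end of stage $j$, we have $\sum w_s^2\le Cs_j/V_j^2$ and $\sum b_s\le Ca_0$. Put $\omega=\Lambda\eta^{\alpha'}=o(1)$. The maximal Azuma–Hoeffding inequality and (16) give, with high probability,
$$
\|y'\|\le C\omega\theta_js_j/V_j,\qquad \|G'\|\le C\omega\bar b_j\theta_js_j .
$$
This proves the bound on $y$.

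The same inequality bounds the partial sums of $\langle G_{t-1},\xi'_t\rangle$ within the stage by $C\Lambda\bar b_j\theta_js_j^{3/2}$. Over the first $i$ steps of the stage, therefore,
$$
\sum d_t=2\|v\|^2\sum G^\circ_{t-1}(\theta_j-y^\circ_{t-1})+O(\omega\bar b_j\theta_j^2s_j^2).
$$
Since $\eta\bar b_j\theta_j^2s_j^2=K^3/s_j$, we have $\eta|\sum d_t|\le CK^3/s_j$. These bounds total $o(1)$ over all stages, so $x$ never reaches $1-\ell_1$.

For $i\ge s_j/2$, the reverse of (5) now gives $x\ge cK^3/s_j$, with $c$ independent of $K$ and $\kappa$. If the stage runs for $s_j$ steps, then $W\le V_je^{-cK^3}+s_j\le V_j/2$, and so it ends. ∎

We need one further estimate. Fix $\delta\in(0,1)$. From any state, again called time $0$, draw $W_0/\delta$ observations from $p_\theta$. With high probability, the final state satisfies
$$
\|y-\theta v\|\le\delta\|y_0-\theta v\|+\Lambda\sqrt w.\tag{17}
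$$
Indeed, $y_t-\theta v=P_t(y_0-\theta v)+w_tM'_t$, where $M'_t=\lambda_{t-1}M'_{t-1}+\xi_t-\theta v$ and $M'_0=0$. The product $P_t$ is bounded by (4), and (8) applies to $\|M'_t\|^2/W_t$.

### 5.5 Proof of Theorem 1

**Lower bound.** Take $g=c_1h$ in Lemma 1, with $t_0=0$. By (6), a $g$-regular state has $\|y_t\|^2\le Cc_1\varepsilon^2$. For small $c_1$, this gives $|S_t-u|\le2\|y_t\|+1/n\le\varepsilon$. Hence $\mathrm{ARL}\ge e^{c_1h}/2$.

**Upper bound.** There is a $\theta\le\min\{1,C\varepsilon\}$ such that
$$
\big|\|\mu_p+\theta v\|^2-\|\mu_p\|^2\big|\ge(1+c)\varepsilon.\tag{18}
$$
If $\varepsilon$ is below a small constant, take $\theta=2\varepsilon/|\langle\mu_p,v\rangle|$. Otherwise take $\theta=1$ and use $\varepsilon_0<\Delta$.

Condition on $\mathcal F_{t_0}$ for any $t_0\ge B$. We define a law $Q$ for the next $2H$ observations in four parts. After the last part, or if any part fails, the remaining observations have law $p$. Note that $\mathrm{KL}(p_\theta\|p)\le\theta^2\chi^2(q\|p)$.

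1. Draw $H$ observations from $p$. With high probability the state is then typical.

2. Condition on the event of Lemma 2. This adds at most $Ch$ to the relative entropy and produces (12).

3. Run the stages of Section 5.4 with $\theta_j^2=h/V_j$, treating a stage longer than $s_j$ as a failure. The condition $j<J$ becomes $V_j\ge(K/\kappa)^3/(\eta a_0h)$. For small $\kappa$, (6) gives $\theta_j\le\varepsilon$ for $j<J$, and
$$
V_J\le C\min\{N,1/(\eta hN)\}\le Ch/\varepsilon^2 .
$$
Since $N\le U\sqrt h$,
$$
\theta_j^2s_j=K\Big(\frac{h^2}{\eta a_0V_j}\Big)^{1/3}\ge ch^{1/3},\qquad (\theta_0s_0)^2=K^2\Big(\frac{hW_0}{\eta^2a_0^2}\Big)^{1/3}\ge cUh^{1/6}.
$$
Thus (16) holds, and Lemma 3 gives $W\le Ch/\varepsilon^2$ and $\|y\|\le C\varepsilon$. If $J=0$, these two bounds already hold, by (6) and (12). The relative entropy added is at most $C\sum\theta_j^2s_j=Ch\sum s_j/V_j\le Ch$.

4. Draw $W/\delta$ observations from $p_\theta$, where $\delta$ is a small constant. This adds at most $C\theta^2W/\delta\le Ch/\delta$.

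By the chain rule, $\mathrm{KL}(Q\|\mathbb P_\infty)\le C_1h$ for a constant $C_1$. Data processing gives, for any event $A$,
$$
Q(A)\log\frac1{\mathbb P_\infty(A)}\le C_1h+\log2.\tag{19}
$$
Apply (19) to the exceptional event of Lemma 1 with $g=8(C_1+1)h$. With $Q$-probability at least $7/8$, the state at the end of part 4 has $w\le C_0\bar x(g)=O(\varepsilon^2/h)$.

By (17), with $Q$-probability at least $1/2$, that state satisfies $\|y-\theta v\|\le C\delta\varepsilon+o(\varepsilon)$, where $C$ does not depend on $\delta$. For small $\delta$, (18) then gives $|S_t-u|>\varepsilon$.

Applying (19) again, the statistic leaves the band during these $2H$ steps with conditional $\mathbb P_\infty$-probability at least $e^{-2C_1h}/4$. This holds for every past, so $\mathrm{ARL}\le B+8He^{2C_1h}\le e^{Ch}$. ∎

### 5.6 Proof of Theorem 2

**Upper bound.** We first show that, given $T>k$, the state at time $k\ge B$ is typical with high probability. For $k\le2H$ this follows from Lemma 1 with $t_0=0$. Put $\pi_k=\mathbb P_\infty(T>k)$. For $k\ge2H$, Lemma 1 gives
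$$
\pi_{k-H}-\pi_k\le e^{-\Lambda^2}\pi_{k-2H}.
$$
Induction yields $\pi_k\ge\pi_{k-H}/2$. The probability that $T>k$ and the state at $k$ is atypical is therefore at most $e^{-\Lambda^2}\pi_{k-H}\le2e^{-\Lambda^2}\pi_k$.

Start from a typical state at the changepoint, now called time $0$, and apply Lemma 3 with all $\theta_j=1$. By (11), $s_0=K(\eta b_0)^{-1/3}$ equals $\eta^{-1/3}$ up to logarithms, while $\|M_0\|+\|z_0\|=\tilde O(\eta^{-1/4})$. For $j<J$, the inequality $V_j\ge s_j$ gives $s_j\ge(\eta a_0)^{-1/2}\ge\eta^{-1/5}$. Hence (16) holds.

Since $b_0\ge1/4$, we have $s_0\le C\eta^{-1/3}$. Both the total length of the stages and $V_J$ are thus $O(\min\{n,\eta^{-1/3}\})$. This is also true when $J=0$.

Next apply (17) with $\theta=1$. The total time since the change is still $O(\min\{n,\eta^{-1/3}\})$. During it, $a=\tilde O(U)$, so (3) gives $w\le C/n+\tilde O(\eta^{1/6})$. Therefore $\|\bar Y_t-\mu_q\|\le2\delta+o(1)$. For small $\delta$ this raises an alarm, because $\Delta>\varepsilon_0$.

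The exceptional events have total probability at most $e^{-c\Lambda^2}$. From any state, Lemma 1 for $q$ gives an alarm within $H$ steps with probability at least $1/2$. These events therefore add only $O(He^{-c\Lambda^2})=o(1)$ to the expected delay.

**Lower bound.** By (3) and (4), some $k\in(B,B+n]$ has $\mathbb E_\infty b_k\le C$. With probability at least $1/2$, we have $T>k$, a typical state at $k$, and $b_k\le C$. Work on this event, and put $s=\kappa\varepsilon\min\{n,\eta^{-1/3}\}$ with $\kappa$ small. By (11),
$$
s(x_k+w_k)\le C\kappa\varepsilon,\qquad \|G_k\|=\tilde O(\eta^{-1/4}).
$$

Consider the next $s$ steps, with arbitrary observations. As long as $W\ge W_k/2$, equations (1) and (2) give
$$
b\le C,\qquad \|G\|\le C\eta^{-1/3},\qquad x\le x_k+C\eta^{2/3}s .
$$
Hence $\sum x\le C\kappa$. Since $W\ge W_k(1-\sum x)$, the condition $W\ge W_k/2$ persists for all $s$ steps. It follows that $\|\bar Y_t-\bar Y_k\|\le4sw_k\le C\kappa\varepsilon$. As $\|y_k\|=o(\varepsilon)$, no alarm occurs during these steps, and $\mathrm{EDD}\ge s/2$. ∎

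### 5.7 Proof of Theorem 3

Let $\varepsilon=\varepsilon_0$. If $\eta n^3\le1$, Theorems 1 and 2 give $\log\mathrm{ARL}\asymp\mathrm{EDD}\asymp n$. If $\eta n^3\ge1$, they give
$$
\log\mathrm{ARL}\asymp(\eta n)^{-1/2}+\eta^{-1/5},\qquad \mathrm{EDD}\asymp\eta^{-1/3}.
$$
This proves (a) and the orders in the table.

For the lower bound in (b), it suffices to show $h^\nu\le C\varepsilon\min\{n,\eta^{-1/3}\}$. Recall that $\varepsilon\le1$.

- If $\beta\le1/3$, this follows from $h\le n\varepsilon^2$.
- If $1/3\le\beta\le1/2$, then $\varepsilon^4/\eta\ge1$ gives $(\varepsilon^4/\eta)^{1/5}\le\varepsilon\eta^{-1/4}\le\varepsilon(\eta n)^{-1/2}$. Hence $h^\nu\le C\varepsilon^\nu\eta^{-1/3}$, with $\nu\ge1$.
- If $\beta\ge1/2$, then $h^\nu\le C\varepsilon^{4\nu/5}\eta^{-1/3}$, with $\nu\ge4/3$. ∎
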